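\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dr}{\mathsf{f}}
\newcommand{\df}{\mathsf{s}}

\title{\bf Riccati Solvability and State Feedback for Uniformly Convex Stochastic Linear-Quadratic Leader-Follower Games with General Elephant Memory}
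\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We study a stochastic linear-quadratic leader-follower game with deterministic coefficients and one Brownian motion. The drift and the diffusion depend on the histories of the state and of both controls through arbitrary bounded causal linear operators. The costs are arbitrary continuous quadratic forms of the paths and may be indefinite. We prove that the problems of the two players are uniformly convex if and only if two nonlocal Riccati equations, with matrix-valued unknowns of orders $n$ and $2n$, have regular solutions satisfying an inequality at time zero. The second equation contains a scalar parameter, which can be taken to be zero under the usual sign conditions. In the uniformly convex case we give a causal feedback representation of the unique open-loop Stackelberg strategy, in terms of the state and one auxiliary process. The algebraic identities between the coefficients imposed by Li and Shi are not needed, and the solvability of the leader's equation is proved instead of assumed. Under the usual sign conditions, successive substitution solves both Riccati equations faster than any geometric rate.

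\vspace{2mm}
\noindent{\bf Keywords:}\quad Leader-follower differential game, elephant memory, indefinite linear-quadratic control, Riccati equation, Wiener chaos

\section{Introduction}

In a Stackelberg game the leader commits to a control, knowing that the follower will answer it optimally. For stochastic linear-quadratic (LQ for short) games without memory, Yong \cite{Y02} represented the open-loop solution by a Riccati equation for the follower and a second one, of doubled order, for the leader. The second equation is not of standard type, and its solvability is often a hypothesis. Bensoussan et al.\ \cite{BCS15} proved it under additional assumptions when no control enters the diffusion, and Sun et al.\ \cite{SWW} treated zero-sum games. More recently, L\"u et al.\ \cite{LMW26} studied closed-loop equilibria, and Yang et al.\ \cite{YXW26} characterized the solution of a mean-field game with random coefficients without Riccati equations. None of these models has memory.

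For one player, LQ problems with memory are well developed. Wang et al.\ \cite{WYZ}, Hamaguchi and Wang \cite{HW}, and Gong and Wang \cite{GW} obtained causal feedbacks for stochastic Volterra equations from path-dependent Riccati or Riccati--Volterra equations. Meng et al.\ \cite{MWZ} applied this method to pointwise and distributed delays; the control enters their diffusion through its current value only. Abi Jaber et al.\ \cite{ANV} solved path-dependent quadratic Nash games with uncontrolled noise by stochastic Fredholm equations.

Less is known for Stackelberg games with memory. Xu et al.\ \cite{XSZ18} allowed a delay in the leader's problem. Meng and Shi \cite{MS22} allowed a common point delay in the state and both controls, subject to algebraic identities between the coefficients. Dependence on the whole history was called \emph{elephant memory} by Agram and \O ksendal \cite{AO19}, and the corresponding LQ Stackelberg game was introduced by Li and Shi \cite{LS25}, which is the work closest to ours. Their Theorem 4.3 gives a feedback formula for the open-loop strategy under nine matrix identities, their (A1)--(A3). These cancel the memory of the state in the dynamics once the follower's response is inserted. The theorem also assumes that two coupled matrix equations are solvable, and for the leader it rests on necessary conditions. Removing (A1)--(A3) and proving solvability are left open in \cite[Section 6]{LS25}.

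We address both questions, for deterministic coefficients and a uniformly convex follower's problem. Our contributions are the following.

(1) The memory operators are only required to be bounded, linear and causal, and the costs only to be continuous quadratic forms. For example, both controls may enter the diffusion through several point delays and a distributed delay at once. We know of no earlier Riccati theory in this generality, even for one player.

(2) Uniform convexity of both problems is equivalent to the regular solvability of two Riccati equations, together with a matrix inequality at time zero. In that case the Stackelberg strategy is the unique solution of a causal closed-loop system (Theorem \ref{main}). The equations are nonlocal, but their unknowns are matrix functions of a single time variable.

(3) Under the usual sign conditions both equations can be solved by successive substitution, on any finite horizon (Theorem \ref{iteration}). If only the follower's problem is uniformly convex, we give a necessary and sufficient condition for a solution of the game to exist (Corollary \ref{degenerate}).

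(4) The leader's equation contains a penalty parameter, and the feedback acts on the increments of the state. Examples show that the parameter cannot always be zero, and that a bounded linear feedback on the path of the state need not exist.

The method uses two decompositions of a Wiener functional. Splitting off the last time variable of its chaos expansion gives the verification theorems. Splitting off the first one shows that a shock at time $r$ starts a copy of the game at $r$ with empty history, and this gives existence.

Several ingredients are borrowed. The equivalence between uniform convexity and Riccati solvability is modelled on the memoryless one-player theorem of Sun et al.\ \cite{SLY16}. Treating the follower's adjoint variable, or its multiplier, as a state goes back to Kydland and Prescott \cite{KP80} and Marcet and Marimon \cite{MM19}. A large penalty parameter was used for indefinite backward LQ problems by Sun et al.\ \cite{SWX}. Chaos expansions were applied to linear stochastic Volterra equations by Hamaguchi \cite{H23}. Operators restricted to future time intervals appear in \cite{ANV,HLY}, and feedback on the increments of an observed process is classical \cite{GL13}.

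Section 2 states the game and collects the tools. Sections 3 and 4 treat the follower and the leader. Section 5 solves an advertising model, and Section 6 concludes.

\section{Problem statement and preliminaries}

Fix $T>0$ and a one-dimensional Brownian motion $W$ with augmented natural filtration $\{\mathcal F_t\}$. All random variables are $\mathcal F_T$-measurable. We write $\mathbb S^n$ for the symmetric $n\times n$ matrices. For a self-adjoint operator $G$, put $G[h]:=\langle Gh,h\rangle$, and write $G\gg0$ if $G\ge\delta I$ for some $\delta>0$. The letter $c$ denotes positive constants that may change from line to line.

For a space $\bV=L^2([0,T];\R^k)$ we use the following notation.
\begin{itemize}
\item $\bV_t$ is the subspace of functions vanishing on $[0,t)$, and $\pi_t$ is the orthogonal projection onto it.
\item $\cV\subset L^2(\Omega;\bV)$ is the Hilbert space of progressively measurable processes.
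\item $\cV_t$ consists of the processes in $\cV$ that vanish on $[0,t)$ and are measurable with respect to the increments $W(s)-W(t)$, $s\in[t,T]$. The orthogonal projection onto it is $\varpi_t$. Note that $\cV_0=\cV$.
\end{itemize}
For $k=n$ we write $\bH,\cH$. For $k=k_i$ we write $\bU^i,\cU^i$, and for $k=k_1+k_2$ we write $\bU,\cU$. Finally, $\mathscr C:=C([0,T];\R^n)$.

The follower chooses $u^1\in\cU^1$ and the leader chooses $u^2\in\cU^2$. The state equation is
\begin{equation}\label{state}
\left\{\begin{aligned}
dx(t)&=(Ax+B^1u^1+B^2u^2)(t)\,dt+(Cx+D^1u^1+D^2u^2)(t)\,dW(t),\\
x(0)&=x_0\in\R^n.
\end{aligned}\right.
\end{equation}
Solutions are continuous adapted processes with $\E\sup_t|x(t)|^2<\infty$. The costs are
\begin{equation}\label{cost}
J^i(x_0;u^1,u^2):=\E\,\ell^i(x,u^1,u^2),\qquad i=1,2.
\end{equation}
A linear operator between spaces of functions on $[0,T]$ is \emph{causal} if, for every $t$, its output vanishes on $[0,t)$ whenever its input does. We assume throughout:

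\medskip
\noindent{\bf(H0)} The operators $A,C:\mathscr C\to\bH$ and $B^i,D^i:\bU^i\to\bH$ are deterministic, bounded, linear and causal. Each $\ell^i$ is a deterministic continuous quadratic form on $\mathscr C\times\bU^1\times\bU^2$.

\begin{Remark}
In \cite{LS25} the memory terms are written as products such as $a^2(t)x_t$, where $x_t$ is the path up to time $t$. We read them as bounded linear functions of the path, and (H0) allows any such reading. Examples are $(Ax)(t)=\int_{[0,t]}a(t,ds)x(s)$ with measures of uniformly bounded variation, and convolution of a control with a finite matrix measure. Deterministic initial histories, deterministic inhomogeneous terms and linear terms in the costs are included by adding a state coordinate identically equal to $1$.
\end{Remark}

An \emph{open-loop solution} at $x_0$ is a pair $(\alpha(x_0,\cdot),\bar u^2)$ with two properties. First, $\alpha(x_0,u^2)$ minimizes $J^1(x_0;\cdot,u^2)$ over $\cU^1$ for each $u^2\in\cU^2$. Second, $\bar u^2$ minimizes $J^2(x_0;\alpha(x_0,u^2),u^2)$ over $\cU^2$. We then put $\bar u^1:=\alpha(x_0,\bar u^2)$. Uniform convexity of the two problems means that, for some $\delta>0$,
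\begin{align*}
\textbf{(H1)}\quad&J^1(0;u^1,0)\ge\delta\|u^1\|^2&&\text{for all }u^1\in\cU^1,\\
\textbf{(H2)}\quad&J^2(0;\alpha(0,u^2),u^2)\ge\delta\|u^2\|^2&&\text{for all }u^2\in\cU^2.
\end{align*}
Condition (H2) is considered only under (H1), which makes $\alpha$ well defined. The two conditions follow, respectively, from the usual sign conditions on deterministic paths:
\[
\textbf{(S1)}\quad\ell^1(x,u^1,0)\ge\delta\|u^1\|^2,\qquad\qquad
\textbf{(S2)}\quad\ell^2(x,u^1,u^2)\ge\delta\|u^2\|^2 .
\]

We first replace $\mathscr C$ by a Hilbert space and eliminate the drift.

\begin{mylem}\label{reduction}
\emph{(i)} There is a finite Borel measure $\mu\ge dt$ on $[0,T]$ such that $A,C,\ell^1,\ell^2$ extend continuously from $\mathscr C$ to $\bX:=L^2(\mu;\R^n)$. The extensions of $A$ and $C$ are causal.

\emph{(ii)} If $G$ is a causal Hilbert--Schmidt operator on $\bV$, then $I-G$ has a bounded causal inverse.
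\end{mylem}
\begin{proof}
(i) By Grothendieck's theorem \cite[Section 2]{P12}, for each bounded bilinear form $\varphi$ on $C([0,T];\R)$ there is a finite measure $\mu_\varphi$ with $|\varphi(f,g)|\le\|f\|_{L^2(\mu_\varphi)}\|g\|_{L^2(\mu_\varphi)}$. Write the mixed part of $\ell^i$ as $2\langle S^ix,u\rangle$ with $S^i:\mathscr C\to\bU$ bounded. Apply the theorem, coordinate by coordinate, to $\langle Ax,Ay\rangle$, $\langle Cx,Cy\rangle$, $\langle S^ix,S^iy\rangle$ and the polar forms of $\ell^i(\cdot,0,0)$. Let $\mu$ be the sum of Lebesgue measure and the finitely many measures obtained.

If $x\in\bX$ vanishes on $[0,t)$ and $t'<t$, then $x$ is a limit in $\bX$ of continuous functions vanishing on $[0,t']$, as one sees by multiplying approximants by a cutoff. Causality follows.

(ii) The integral kernel $g(s,r)$ of $G$ vanishes for a.e.\ $s<r$. In the equivalent norm with weight $e^{-\kappa s}$ we have $\|G\|^2\le\iint_{r<s}e^{-\kappa(s-r)}|g(s,r)|^2\,dr\,ds$, which tends to $0$ as $\kappa\to\infty$. So the Neumann series converges.
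\end{proof}

The operator $\cI h:=\int_0^\cdot h(s)ds$ is causal and Hilbert--Schmidt from $\bH$ to $\bX$. For $m\in\bX$ and $u=(u^1,u^2)\in\bU$ we may therefore define
\begin{equation}\label{reduced}
\begin{aligned}
\dr(m,u)&:=(I-A\cI)^{-1}(Am+B^1u^1+B^2u^2),\\
\df(m,u)&:=C\big(m+\cI\dr(m,u)\big)+D^1u^1+D^2u^2=:\bar Cm+\bar D^1u^1+\bar D^2u^2,\\
q^i(m,u)&:=\ell^i\big(m+\cI\dr(m,u),u\big).
\end{aligned}
\end{equation}
The maps $\dr,\df$ are bounded and causal, and $\bar D^i-D^i$ is compact. Equation \eqref{state} is equivalent to
\[
x=M+\cI\dr(M,u),\qquad M=x_0+\int_0^\cdot\sigma\,dW,\qquad\sigma=\df(M,u)\in\cH,
\]
and then $J^i=\E\,q^i(M,u)$. Define $e_t:\R^n\to\bX$ by $e_ta:=\mathbf 1_{[t,T]}a$. As an $\bX$-valued random variable, $M=e_0x_0+\int_0^Te_r\sigma(r)\,dW(r)$.

Next we recall the Wiener--It\^o expansion \cite[Section 1.1]{N06}. Let $\mathbb K$ be a separable Hilbert space. Each $X\in L^2(\Omega;\mathbb K)$ is the sum of $X_0=\E X$ and of the iterated It\^o integrals of functions $X_k\in L^2(\{0<r_1<\dots<r_k<T\};\mathbb K)$, and the map $X\mapsto(X_k)_{k\ge0}$ is unitary. Extend $X_k$ by zero outside the simplex. For a.e.\ $r$, define two random variables by their coefficients:
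\[
(\widehat X_r)_k(r_1,\dots,r_k):=X_{k+1}(r_1,\dots,r_k,r),\qquad
(\partial_rX)_k(r_1,\dots,r_k):=X_{k+1}(r,r_1,\dots,r_k).
\]
The first is the martingale integrand, so $X=\E X+\int_0^T\widehat X_r\,dW(r)$. The second depends only on the increments of $W$ after $r$.

\begin{mylem}\label{chaos}
\emph{(i)} For every continuous quadratic form $q$ on $\mathbb K$,
\begin{equation}\label{iso}
\E q(X)=q(\E X)+\E\int_0^Tq(\widehat X_r)\,dr=q(\E X)+\E\int_0^Tq(\partial_rX)\,dr .
\end{equation}

\emph{(ii)} Both operations commute with deterministic bounded operators. Moreover, $\E\partial_rX=\E\widehat X_r$ and $\widehat{(\partial_rX)}_s=\partial_r(\widehat X_s)$ for a.e.\ $r,s$.

\emph{(iii)} The map $X\mapsto(\E X,\partial X)$ is unitary from $\cV_t$ onto $\bV_t\times\cV^\oplus_t$, where
\[
\cV_t^\oplus:=\{y\in L^2([t,T];\cV):\ y_r\in\cV_r\text{ for a.e. }r\}.
\]
The projections $\varpi_t$ are strongly continuous in $t$.
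\end{mylem}
\begin{proof}
Each expression in \eqref{iso} equals $\sum_k\int q(X_k)$, and (ii) is read off from the coefficients.

An element $X\in L^2(\Omega;\bV)$ lies in $\cV$ exactly when $X_k(r_1,\dots,r_k)(s)=0$ for $s<r_k$, that is, when $\widehat X_r\in\bV_r$. Thus $\cV$ is the space of square-summable sequences of $L^2$ functions of $r_1<\dots<r_k<s$, $k\ge0$. The projection $\varpi_t$ multiplies each function by the indicator that its smallest variable is at least $t$. Fubini's theorem and dominated convergence give (iii).
\end{proof}

\begin{mydef}
A uniformly bounded family $(G_t)_{t\in[0,T]}$ of operators between Hilbert spaces is \emph{tame} if $G_t$ and $G_t^*$ are left-continuous and have right limits in the strong operator topology. Operators defined on a closed subspace are here extended by zero on its orthogonal complement. A \emph{kernel} is a tame family $K_r:\R^l\to\bV$ such that $K_r$ has range in $\bV_r$. We regard $K_r$ as a matrix function $K_r(s)$.
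\end{mydef}

The families $e_t,\pi_t,\varpi_t$ are tame, and so are sums, products and adjoints of tame families.

\begin{mylem}\label{tame}
\emph{(i)} Let $G_t$ be tame and self-adjoint, and let $\mathsf p_t$ be strongly continuous orthogonal projections. If the compressions of $G_t$ to the ranges of $\mathsf p_t$ have uniformly bounded inverses, then these inverses are tame.

\emph{(ii)} For every kernel $K$,
\[
\omega_K(\kappa):=\sup_r\int_r^Te^{-\kappa(s-r)}|K_r(s)|^2ds\longrightarrow0\qquad(\kappa\to\infty).
\]

\emph{(iii)} For a kernel of square matrices, put $V_K\theta:=\int_0^TK_r\theta(r)\,dW(r)$ on $\cV$. Its adjoint is $(V_K^*\zeta)(r)=K_r^*\widehat\zeta_r$. The operators $I-V_K$ and $I-V_K^*$ are boundedly invertible, and they and their inverses preserve every $\cV_t$.
\end{mylem}
\begin{proof}
(i) The family $\tilde G_t:=\mathsf p_tG_t\mathsf p_t+I-\mathsf p_t$ is tame, and $\|\tilde G_th\|\ge c\|h\|$. A one-sided strong limit $\tilde G$ is self-adjoint and obeys the same bound, so it is invertible. Then $\tilde G_t^{-1}-\tilde G^{-1}=\tilde G_t^{-1}(\tilde G-\tilde G_t)\tilde G^{-1}\to0$ strongly.

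(ii) The map $r\mapsto K_r$ has one-sided limits in $L^2$ everywhere, so its range is relatively compact. Hence the functions $|K_r(\cdot)|^2$ are uniformly integrable. Now split the integral at $r+\kappa^{-1/2}$.

(iii) The It\^o isometry gives the adjoint. It also gives $\|V_K\|^2\le\omega_K(\kappa)$ in the norm with weight $e^{-\kappa s}$. So $V_K$ and $V_K^*$ have spectral radius zero. Both preserve $\cV_t$, and hence so do their Neumann series.
\end{proof}

For $m\in\bX$ and $u\in\cU$, consider
\begin{equation}\label{M}
M=m+\int_0^Te_r\sigma(r)\,dW(r),\qquad\sigma=\df(M,u).
\end{equation}
This says that $(I-V_K)\sigma=\df(m,u)$ with $K_r=\bar Ce_r$, so it has a unique solution. In particular, \eqref{state} is well posed, and $\E q^i(M,u)$ is a continuous quadratic form in $(m,u)$.

If $m=e_ta$ and $u\in\cU_t$, then $\sigma\in\cH_t$. We say that this solution \emph{starts from} $(t,a)$ and put $J_t^i(a;u):=\E q^i(M,u)$. It describes a system that is at rest before $t$ and jumps to $a$ at time $t$. Note that $J_0^i=J^i$.

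\begin{mylem}\label{restart}
Let $(M,\sigma)$ start from $(t,a)$ with control $u\in\cU_t$. Then $\E\sigma=\df(e_ta,\E u)$, and for a.e.\ $r>t$ the pair $(\partial_rM,\partial_r\sigma)$ starts from $(r,\E\sigma(r))$ with control $\partial_ru$. Consequently
\begin{equation}\label{first}
J_t^i(a;u)=q^i(e_ta,\E u)+\int_t^TJ_r^i\big(\E\sigma(r);\partial_ru\big)\,dr .
\end{equation}
\end{mylem}
\begin{proof}
We have $\E M=e_ta$ and $\widehat M_s=e_s\sigma(s)$. Lemma \ref{chaos}(ii) gives $\E\partial_rM=e_r\E\sigma(r)$, $\widehat{(\partial_rM)}_s=e_s(\partial_r\sigma)(s)$ and $\partial_r\sigma=\df(\partial_rM,\partial_ru)$. Now use \eqref{iso}.
\end{proof}

The last tool is a form of Brezzi's theorem on saddle-point operators \cite{B74}.

\begin{mylem}\label{saddle}
Let $G$ be bounded and self-adjoint, and let $R$ be bounded with $RR^*\ge I$. Suppose that $G[h]\ge\delta\|h\|^2$ on $\ker R$, where $\delta>0$. Then $\left(\begin{smallmatrix}G&R^*\\R&0\end{smallmatrix}\right)$ is invertible, the norm of its inverse is bounded in terms of $\delta$ and $\|G\|$, and the upper left block of the inverse is nonnegative.
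\end{mylem}
\begin{proof}
To solve $Gh+R^*\beta=f$, $Rh=g$, write $h=h_0+R^*(RR^*)^{-1}g$ with $h_0\in\ker R$. Projecting the first equation onto $\ker R$ determines $h_0$. Then $\beta=(RR^*)^{-1}R(f-Gh)$. The bound follows from $\|R^*(RR^*)^{-1}\|\le1$. If $g=0$, then $\langle f,h\rangle=G[h]\ge0$.
\end{proof}

\section{Optimization problem for the follower}

We solve the follower's problem for all starting times at once.

\medskip
\noindent Problem {\bf(F)}: Given $(t,a)$ and $u^2\in\cU_t^2$, minimize $J^1_t(a;u^1,u^2)$ over $u^1\in\cU^1_t$.
\medskip

For a bounded Borel function $P:[0,T]\to\mathbb S^n$, put
\[
q^1_P(m,u):=q^1(m,u)+\int_0^TP(s)[\df(m,u)(s)]\,ds .
\]
Let $(Q_{jk})_{j,k=0}^2$ be the blocks of the self-adjoint operator of this form on $\bX\times\bU^1\times\bU^2$. They are affine in $P$. If $Q_{11}\gg0$, write $Q_{11,t}^{-1}:=(\pi_tQ_{11}|_{\bU^1_t})^{-1}\pi_t$. The follower's Riccati equation is
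\begin{equation}\label{Ric1}
P(t)=\cT^1(P)(t):=e_t^*\big(Q_{00}-Q_{01}Q_{11,t}^{-1}Q_{10}\big)e_t,\qquad t\in[0,T].
\end{equation}
A \emph{regular solution} is a bounded Borel solution with $Q_{11}\gg0$. The right-hand side is the value of a deterministic problem: $\cT^1(P)(t)[a]=\min_{h\in\bU^1_t}q^1_P(e_ta,h,0)$.

Let $P$ be a regular solution. For $a\in\R^n$ and $w=(v,\zeta)\in\bW_t:=\bU^2_t\times\bH_t$, define the tame families
\begin{equation}\label{ULS}
\begin{aligned}
U_t(a,w)&:=-Q_{11,t}^{-1}\big(Q_{10}e_ta+Q_{12}v+\bar D^{1*}\zeta\big),\\
\Sigma_t(a,w)&:=\df\big(e_ta,U_t(a,w),v\big),\\
\Lambda_tw&:=e_t^*\big(Q_{01}U_t(0,w)+Q_{02}v+\bar C^*\zeta\big).
\end{aligned}
\end{equation}
Completing the square in $h\in\bU^1_t$ and using \eqref{Ric1}, we get
\begin{equation}\label{square}
q^1_P(e_ta,h,v)+2\langle\zeta,\df(e_ta,h,v)\rangle=P(t)[a]+2\langle a,\Lambda_tw\rangle+\rho_t(w)+Q_{11}[h-U_t(a,w)],
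\end{equation}
where $\rho_t$ is a quadratic form in $w$ alone, bounded uniformly in $t$.

To a control $u^2\in\cU^2$ we attach the process $w=(u^2,\zeta)$, where $\zeta\in\cH$ solves the backward equation
\begin{equation}\label{zeta}
\zeta(r)=\Lambda_r\widehat w_r,\qquad\text{a.e. }r\in[0,T],\ \mathbb P\text{-a.s.}
\end{equation}
By \eqref{ULS}, $\Lambda_r(0,\cdot)$ is the adjoint of the kernel $\Sigma_r(\cdot,0)$. So Lemma \ref{tame}(iii) shows that \eqref{zeta} has a unique solution, that $u^2\mapsto\zeta$ is bounded and linear, and that $\zeta\in\cH_t$ if $u^2\in\cU^2_t$.

\begin{mythm}\label{F-ver}
Let $P$ be a regular solution of \eqref{Ric1}. Then \emph{(H1)} holds, and
\begin{equation}\label{P-value}
P(t)[a]=\min_{u^1\in\cU^1_t}J^1_t(a;u^1,0).
\end{equation}
Problem \emph{(F)} has a unique minimizer $\alpha_t(a,u^2)$. It is the only $u^1\in\cU^1_t$ that satisfies, together with its diffusion coefficient $\sigma$,
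\begin{equation}\label{response}
u^1=U_t(a,\E w)+\int_t^TU_r\big(\sigma(r),\widehat w_r\big)\,dW(r).
\end{equation}
\end{mythm}
\begin{proof}
For $u^1\in\cU^1_t$, let $\nu\in\cU^1_t$ be the left side of \eqref{response} minus the right side. We have
\[
J^1_t(a;u)=\E\big\{q^1_P(M,u)+2\langle\zeta,\df(M,u)\rangle\big\}-\E\int_t^T\big\{P(r)[\sigma(r)]+2\langle\sigma(r),\zeta(r)\rangle\big\}dr .
\]
Expand the first term by the first equality in \eqref{iso}. Apply \eqref{square} to the mean, at $(t,a)$, and to the integrand, at $(r,\sigma(r))$. By \eqref{zeta} the last integral above cancels, and we obtain
\begin{equation}\label{F-id}
J^1_t(a;u)=P(t)[a]+2\langle a,\Lambda_t\E w\rangle+\rho_t(\E w)+\E\int_t^T\rho_r(\widehat w_r)\,dr+\E\,Q_{11}[\nu].
\end{equation}
Only the last term depends on $u^1$.

The definition of $\nu$ and the relation $\sigma=\df(M,u)$ imply
\begin{equation}\label{sigma}
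\sigma=\bar D^1\nu+\Sigma_t(a,\E w)+\int_t^T\Sigma_r\big(\sigma(r),\widehat w_r\big)\,dW(r).
\end{equation}
Conversely, for any $\nu\in\cU^1_t$, equation \eqref{sigma} has a unique solution $\sigma\in\cH_t$ by Lemma \ref{tame}(iii). If we define $M$ and $u^1$ from $\sigma$ and $\nu$, then $\df(M,u)=\sigma$. Thus $u^1\mapsto\nu$ is an affine homeomorphism of $\cU^1_t$, and the unique minimizer is given by $\nu=0$.

Taking $u^2=0$ in \eqref{F-id} gives \eqref{P-value}. Taking also $t=0$ and $a=0$ gives (H1), because then $\|u^1\|\le c\|\nu\|$.
\end{proof}

\begin{mythm}\label{F-ex}
Condition \emph{(H1)} holds if and only if \eqref{Ric1} has a regular solution. The regular solution is unique.
\end{mythm}
\begin{proof}
By Theorem \ref{F-ver}, only existence under (H1) remains. For $u^1\in\cU^1_t$ we have $J^1_t(0;u^1,0)=J^1(0;u^1,0)\ge\delta\|u^1\|^2$. So we can define $P$ by \eqref{P-value}. The minimum there is that of one fixed quadratic form on $\bX\times\cU^1$, taken over $\{e_ta\}\times\cU^1_t$. By Lemma \ref{tame}(i), the minimizer is $Y_ta$ for a tame family $Y$, and $P$ is tame.

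Fix $h\in\bU^1_t$ and minimize over the controls with $\E u^1=h$. By Lemma \ref{chaos}(iii), $\partial u^1$ ranges over all of $(\cU^1)_t^\oplus$. By \eqref{first}, the best choice is $\partial_ru^1=Y_r\,\df(e_ta,h,0)(r)$, and
\[
\min\{J^1_t(a;u^1,0):\ u^1\in\cU^1_t,\ \E u^1=h\}=q^1_P(e_ta,h,0).
\]
With $t=0$ and $a=0$ this gives $Q_{11}\ge\delta I$. Minimizing over $h$ gives \eqref{Ric1}.
\end{proof}

\section{Optimization problem for the leader}

Until Theorem \ref{main} we assume (H1), and $P$ is the regular solution of \eqref{Ric1}. For $u^2\in\cU^2_t$, with attached process $w=(u^2,\zeta)$, put
\[
\cJ_t(a;u^2):=J^2_t\big(a;\alpha_t(a,u^2),u^2\big),\qquad\eta_tu^2:=\Lambda_t\E w\in\R^n .
\]
The family $\eta_t$ is tame. As in the proof of Theorem \ref{F-ex}, so is $\alpha_t$, and hence so is the operator of the quadratic form $\cJ_t$.

\medskip
\noindent Problem {\bf(L)}: Minimize $\cJ_0(x_0;u^2)$ over $u^2\in\cU^2$.
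\medskip

For deterministic $w=(v,\zeta)\in\bW_t$, let $\chi_t(a,w):=q^2(e_ta,U_t(a,w),v)$. The leader's cost has the following two decompositions.

\begin{mylem}\label{two}
Let $u^2\in\cU^2_t$ and $u^1=\alpha_t(a,u^2)$. Then $\E\sigma=\Sigma_t(a,\E w)$ and $\widehat\sigma_r=\Sigma_r(\sigma(r),\widehat w_r)$. For a.e.\ $r>t$,
\begin{equation}\label{consistent}
\partial_ru^1=\alpha_r\big(\E\sigma(r),\partial_ru^2\big),\qquad\E\zeta(r)=\eta_r\partial_ru^2 .
\end{equation}
Moreover,
\begin{align}
\cJ_t(a;u^2)&=\chi_t(a,\E w)+\E\int_t^T\chi_r\big(\sigma(r),\widehat w_r\big)\,dr\label{L-last}\\
&=\chi_t(a,\E w)+\int_t^T\cJ_r\big(\Sigma_t(a,\E w)(r);\partial_ru^2\big)\,dr .\label{L-first}
\end{align}
\end{mylem}
\begin{proof}
The first assertion is \eqref{sigma} with $\nu=0$, and \eqref{L-last} follows from \eqref{iso} and \eqref{response}.

Apply $\partial_r$ to \eqref{zeta}. By Lemma \ref{chaos}(ii), $(\partial_r\zeta)(s)=\Lambda_s\widehat{(\partial_rw)}_s$, so $\partial_rw$ is the process attached to $\partial_ru^2$. Hence $\E\zeta(r)=\Lambda_r\E\widehat w_r=\Lambda_r\E\partial_rw=\eta_r\partial_ru^2$. In the same way, \eqref{response} yields
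\[
\partial_ru^1=U_r\big(\E\sigma(r),\E\partial_rw\big)+\int_r^TU_s\big((\partial_r\sigma)(s),\widehat{(\partial_rw)}_s\big)\,dW(s).
\]
By Lemma \ref{restart} and Theorem \ref{F-ver}, this is the first relation in \eqref{consistent}. Now \eqref{L-first} follows from \eqref{first}.
\end{proof}

Unlike (H1), condition (H2) need not pass to later starting times; see Example \ref{ex-lambda}. A penalty of rank at most $n$ repairs this. For $\lambda\ge0$ and $p=(a,b)\in\R^{2n}$, put
\[
\cJ_t^\lambda(p;u^2):=\cJ_t(a;u^2)+\lambda|\eta_tu^2|^2+2\langle b,\eta_tu^2\rangle,
\]
and consider the condition

\medskip
\noindent{\bf(H2)$_\lambda$} There is $\delta>0$ such that $\cJ^\lambda_t(0;u^2)\ge\delta\|u^2\|^2$ for all $t\in[0,T]$ and $u^2\in\cU^2_t$.

\begin{mylem}\label{penalty}
Under \emph{(H2)}, condition \emph{(H2)$_\lambda$} holds for all sufficiently large $\lambda$. If in addition $D^1$ is compact or \emph{(S2)} holds, then it holds for all $\lambda\ge0$.
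\end{mylem}
\begin{proof}
The case (S2) is immediate, and so is the inequality at $t=0$. Fix $t>0$, $u\in\cU^2_t$ and $0<\varepsilon<t$. Since $\cU^2_t\subset\cU^2_r$ for $r<t$, there is $u_\varepsilon\in\cU^2$ with
\[
\E u_\varepsilon=0,\qquad\partial_ru_\varepsilon=\varepsilon^{-1/2}\mathbf 1_{(t-\varepsilon,t)}(r)\,u,\qquad\|u_\varepsilon\|=\|u\|.
\]
By \eqref{consistent}, its attached process has mean $w_\varepsilon=(0,\zeta_\varepsilon)$, where $\zeta_\varepsilon(r)=\varepsilon^{-1/2}\mathbf 1_{(t-\varepsilon,t)}(r)\,\eta_ru$.

Put $m_\varepsilon:=\|\bar D^{1*}\zeta_\varepsilon\|$. By \eqref{ULS}, $\|\Sigma_0(0,w_\varepsilon)\|\le cm_\varepsilon$ and $|\chi_0(0,w_\varepsilon)|\le cm_\varepsilon^2$. So (H2) and \eqref{L-first} give
\[
\delta\|u\|^2\le\frac1\varepsilon\int_{t-\varepsilon}^t\cJ_r(0;u)\,dr+cm_\varepsilon\|u\|+cm_\varepsilon^2
\le\frac1\varepsilon\int_{t-\varepsilon}^t\cJ_r(0;u)\,dr+\frac\delta2\|u\|^2+c_1m_\varepsilon^2,
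\]
with $c_1$ independent of $t,u,\varepsilon$. Let $\varepsilon\downarrow0$. By left-continuity, the average tends to $\cJ_t(0;u)$, and $\|\zeta_\varepsilon\|\to|\eta_tu|$. This proves (H2)$_\lambda$ for $\lambda\ge c_1\|\bar D^1\|^2$.

Finally, $\zeta_\varepsilon\to0$ weakly. If $D^1$ is compact, then so is $\bar D^{1*}$, and $m_\varepsilon\to0$.
\end{proof}

We now introduce the leader's Riccati equation. Fix $\lambda\ge0$, and let $\Pi:[0,T]\to\mathbb S^{2n}$ be bounded and Borel, with $n\times n$ blocks $\Pi_{jk}$. For $p=(a,b)$ and deterministic $z=(w,\beta)=(v,\zeta,\beta)\in\bW_t\times\bH_t$, define
\begin{equation}\label{L}
\begin{aligned}
\Phi_t(p;z)&:=\chi_t(a,w)+\lambda|\Lambda_tw|^2+2\langle b,\Lambda_tw\rangle-\lambda\|\zeta\|^2-2\langle\beta,\zeta\rangle,\\
L_t^\Pi(p;z)&:=\Phi_t(p;z)+\int_t^T\Pi(s)\big[\big(\Sigma_t(a,w)(s),\beta(s)\big)\big]ds\\
&\phantom{:}=:N_t[p]+2\langle S_tp,z\rangle+H_t[z].
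\end{aligned}
\end{equation}
Here $N_t,H_t$ are self-adjoint, and $N_t,S_t,H_t$ are tame in $t$ and affine in $\Pi$. The equation is
\begin{equation}\label{Ric2}
\Pi(t)=\cT^2(\Pi)(t):=N_t-S_t^*H_t^{-1}S_t,\qquad t\in[0,T].
\end{equation}
Let $jw:=(w,0)$. A bounded Borel solution of \eqref{Ric2} is \emph{regular} if
\begin{itemize}
\item[(R1)] each $H_t$ is invertible on $\bW_t\times\bH_t$, and $\sup_t\|H_t^{-1}\|<\infty$;
\item[(R2)] $\Pi_{22}(t)\le0$ and $j^*H_t^{-1}j\ge0$ for all $t$.
\end{itemize}

Whenever $\Pi$ satisfies (R1), the form $L_t^\Pi(p;\cdot)$ has a unique stationary point. It defines two kernels:
\begin{equation}\label{Z}
Z_tp=(w,\beta):=-H_t^{-1}S_tp,\qquad\Theta_tp:=\big(\Sigma_t(a,w),\beta\big).
\end{equation}
The polar form of $L_t^\Pi$, evaluated at $(p,Z_tp)$ and any $(p',z')$, equals $\langle p',\cT^2(\Pi)(t)p\rangle$. We record two consequences.

First, let $\Pi'$ also satisfy (R1), with kernels $Z',\Theta'$. Evaluate the polar forms of $L^\Pi_t$ and $L_t^{\Pi'}$ at $(p,Z_tp)$ and $(p',Z_t'p')$, and subtract. This gives
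\begin{equation}\label{difference}
\cT^2(\Pi)(t)-\cT^2(\Pi')(t)=\int_t^T\Theta'_t(s)^\top\big(\Pi(s)-\Pi'(s)\big)\Theta_t(s)\,ds .
\end{equation}
Second, let $\Pi$ solve \eqref{Ric2}, and let $(w,\beta)=Z_tp$. The choice $p'=(0,b')$, $z'=0$, and stationarity in $\beta$, give respectively
\begin{equation}\label{envelope}
\Lambda_tw=\Pi_{21}(t)a+\Pi_{22}(t)b,\qquad\zeta=\Pi_{21}\Sigma_t(a,w)+\Pi_{22}\beta .
\end{equation}

The block $\Pi_{22}$ is singular in general, and this obstructs a direct completion of squares. We therefore perturb $\Pi$.

\begin{mylem}\label{sub}
Let $\Pi$ be a regular solution. There is $\kappa>0$ such that, for all small $\varepsilon>0$, the function $\Pi^\varepsilon(t):=\Pi(t)-\varepsilon e^{-\kappa t}I$ has the following property. For some $c_\varepsilon>0$ and all $t,p,z$,
\begin{equation}\label{subineq}
\zeta=\Pi_{21}\Sigma_t(a,w)+\Pi^\varepsilon_{22}\beta\quad\Longrightarrow\quad L_t^{\Pi^\varepsilon}(p;z)\ge\Pi^\varepsilon(t)[p]+c_\varepsilon\|w\|^2 .
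\end{equation}
\end{mylem}
\begin{proof}
Objects built from $\Pi^\varepsilon$ carry the superscript $\varepsilon$. We have $\|H_t^\varepsilon-H_t\|\le c\varepsilon$, uniformly in $t$ and $\kappa\ge0$. So for small $\varepsilon$, (R1) holds for $\Pi^\varepsilon$, and $(H_t^\varepsilon)^{-1},Z^\varepsilon_t,\Theta^\varepsilon_t$ are bounded uniformly in $t,\varepsilon,\kappa$. By \eqref{difference} and the Cauchy--Schwarz inequality,
\[
|\cT^2(\Pi^\varepsilon)(t)-\Pi(t)|\le c\,\varepsilon e^{-\kappa t}\,\omega_\Theta(2\kappa)^{1/2}.
\]
By Lemma \ref{tame}(ii) we can fix $\kappa$ so that
\begin{equation}\label{strict}
\cT^2(\Pi^\varepsilon)(t)\ge\Pi^\varepsilon(t)+\tfrac12\varepsilon e^{-\kappa T}I .
\end{equation}

Put $\gamma_0:=1+\sup_t\|H_t\|$. By (R2), for every $\gamma\in[0,\gamma_0]$ the inverse
\[
(H_t+\gamma jj^*)^{-1}=H_t^{-1}-\gamma H_t^{-1}j\,(I+\gamma j^*H_t^{-1}j)^{-1}j^*H_t^{-1}
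\]
exists, and it is bounded uniformly in $t$ and $\gamma$. Hence, for small $\varepsilon$, all the operators $H^\varepsilon_t+\gamma jj^*$ are invertible, and $\|H_t^\varepsilon\|\le\gamma_0$.

Write $H_{ww},H_{w\beta},H_{\beta w},H_{\beta\beta}$ for the blocks of $H_t^\varepsilon$. The last one is multiplication by $\Pi_{22}^\varepsilon\le-\varepsilon e^{-\kappa T}I$. So the Schur complement
\[
H^\sharp:=H_{ww}-H_{w\beta}H_{\beta\beta}^{-1}H_{\beta w}
\]
is well defined, and $H^\sharp\ge H_{ww}\ge-\gamma_0I$. Also, $H^\sharp+\gamma I$ is invertible for all $\gamma\in[0,\gamma_0]$, being the Schur complement in $H^\varepsilon_t+\gamma jj^*$. The spectrum of $H^\sharp$ is therefore positive. Since $(H^\sharp)^{-1}=j^*(H_t^\varepsilon)^{-1}j$, we get $H^\sharp\ge cI$ uniformly in $t$.

The hypothesis in \eqref{subineq} says that $L_t^{\Pi^\varepsilon}(p;\cdot)$ is stationary in $\beta$ at $z$. In that case
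\[
L_t^{\Pi^\varepsilon}(p;z)=\cT^2(\Pi^\varepsilon)(t)[p]+H^\sharp[w-j^*Z_t^\varepsilon p].
\]
Together with \eqref{strict} and the bound on $Z^\varepsilon_t$, this proves \eqref{subineq}.
\end{proof}

\begin{mythm}\label{L-ver}
Assume \emph{(H1)}, and let $\Pi$ be a regular solution of \eqref{Ric2} for some $\lambda\ge0$. Then \emph{(H2)$_\lambda$} holds, and
\begin{equation}\label{Pi-value}
\Pi(t)[p]=\min_{u^2\in\cU^2_t}\cJ_t^\lambda(p;u^2).
\end{equation}
The minimizer is the first component of the process $z$ given by
\begin{equation}\label{theta}
\theta=\Theta_tp+\int_t^T\Theta_r\theta(r)\,dW(r),\qquad z=Z_tp+\int_t^TZ_r\theta(r)\,dW(r).
\end{equation}
It satisfies $\eta_tu^2=\Pi_{21}(t)a+\Pi_{22}(t)b$.
\end{mythm}
\begin{proof}
Let $u^2\in\cU^2_t$, and let $w,\sigma$ be as in Lemma \ref{two}. Take any $\beta\in\cH_t$, and put $z=(w,\beta)$ and $\theta=(\sigma,\beta)$. For every bounded Borel $\Pi':[0,T]\to\mathbb S^{2n}$,
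\begin{equation}\label{L-id}
\cJ_t^\lambda(p;u^2)=L_t^{\Pi'}(p;\E z)+\E\int_t^T\Big\{L_r^{\Pi'}\big(\theta(r);\widehat z_r\big)-\Pi'(r)[\theta(r)]\Big\}dr .
\end{equation}
To check this, group the terms on the right.
\begin{itemize}
\item By \eqref{L-last}, the $\chi$-terms and the two terms containing $\Lambda_t\E w$ add up to $\cJ^\lambda_t(p;u^2)$.
\item By \eqref{zeta}, the terms containing $\Lambda_r\widehat w_r$ add up to $\E\{\lambda\|\zeta\|^2+2\langle\beta,\zeta\rangle\}$. By \eqref{iso}, this cancels the contribution of the last two terms of $\Phi$.
\item By \eqref{iso} and the first assertion of Lemma \ref{two}, the terms containing $\Pi'$ cancel.
\end{itemize}

Choose $\Pi'=\Pi^\varepsilon$ and $\beta:=(\Pi^\varepsilon_{22})^{-1}(\zeta-\Pi_{21}\sigma)\in\cH_t$. Taking means and martingale integrands, we see that the hypothesis in \eqref{subineq} holds for $(t,p,\E z)$ and for $(r,\theta(r),\widehat z_r)$. Therefore
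\[
\cJ^\lambda_t(p;u^2)\ge\Pi^\varepsilon(t)[p]+c_\varepsilon\|u^2\|^2 .
\]
With $p=0$ this is (H2)$_\lambda$. Letting $\varepsilon\downarrow0$ gives $\cJ^\lambda_t(p;u^2)\ge\Pi(t)[p]$.

It remains to attain this bound. By Lemma \ref{tame}(iii), \eqref{theta} determines $\theta=(\sigma,\beta)$ and $z=(w,\beta)=(u^2,\zeta,\beta)$; their last components agree by \eqref{Z}. The second relation in \eqref{envelope} gives $\zeta=\Pi_{21}\sigma+\Pi_{22}\beta$. The first gives $\Lambda_r\widehat w_r=\Pi_{21}(r)\sigma(r)+\Pi_{22}(r)\beta(r)$. Thus \eqref{zeta} holds, and $w$ is attached to $u^2$. Moreover, $\sigma$ solves \eqref{sigma} with $\nu=0$, so it is the diffusion coefficient under the follower's response.

Now \eqref{L-id} with $\Pi'=\Pi$ gives $\cJ_t^\lambda(p;u^2)=\Pi(t)[p]$. The formula for $\eta_tu^2$ is the first relation in \eqref{envelope}.
\end{proof}

\begin{mythm}\label{L-ex}
Assume \emph{(H1)} and let $\lambda\ge0$. Condition \emph{(H2)$_\lambda$} holds if and only if \eqref{Ric2} has a regular solution. The regular solution is unique.
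\end{mythm}
\begin{proof}
By Theorem \ref{L-ver}, only existence under (H2)$_\lambda$ remains. Define $\Pi$ by \eqref{Pi-value}. By Lemma \ref{tame}(i), $\Pi$ is tame, and so is the linear map sending $p$ to the minimizer. Testing with $u^2=0$ and $p=(0,b)$ gives $\Pi_{22}\le0$.

Fix $t$. For $w=(v,\zeta)\in\bW_t$, $y\in(\cU^2)_t^\oplus$ and $\beta\in\bH_t$, put
\[
\mathcal L(p;w,y,\beta):=\Phi_t(p;w,\beta)+\int_t^T\cJ_r^\lambda\big((\Sigma_t(a,w)(r),\beta(r));y_r\big)\,dr .
\]
This quadratic form is bounded uniformly in $t$. The variable $\beta$ enters it only through the term $2\langle\beta,R(w,y)\rangle$, where
\[
R(w,y)(r):=\eta_ry_r-\zeta(r).
\]
The $\zeta$-component of $R^*\beta$ is $-\beta$, so $RR^*\ge I$.

Send $u^2\in\cU^2_t$ to the pair formed by the mean of its attached process and by $\partial u^2$. By Lemma \ref{chaos}(iii) and \eqref{consistent}, this is a bijection onto $\ker R$, and
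\[
\|u^2\|^2\le\|(w,y)\|^2\le\big(1+\sup\nolimits_r\|\eta_r\|^2\big)\|u^2\|^2 .
\]
On $\ker R$, formula \eqref{L-first} gives $\mathcal L=\cJ_t^\lambda(p;u^2)$. So Lemma \ref{saddle} applies to the operator $\mathbf H_t$ of the form $\mathcal L(0;\cdot)$. The inverses $\mathbf H_t^{-1}$ are uniformly bounded, and their diagonal block in the variables $(w,y)$ is nonnegative. The unique stationary point of $\mathcal L(p;\cdot)$ satisfies $R(w,y)=0$ and is critical on $\ker R$. Hence the stationary value is $\Pi(t)[p]$.

On the other hand, (H2)$_\lambda$ shows that $\mathcal L$ is uniformly convex in $y$. Minimizing over $y$, separately for each $r$, gives exactly $L_t^\Pi(p;w,\beta)$. Thus $H_t$ is the Schur complement of the $y$-block of $\mathbf H_t$. It is therefore invertible, and $H_t^{-1}$ is the compression of $\mathbf H_t^{-1}$ to the variables $(w,\beta)$. This proves (R1) and (R2). Eliminating $y$ does not change the stationary value, so $\cT^2(\Pi)(t)=\Pi(t)$.
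\end{proof}

We next construct the feedback gain. Let $\Pi$ be regular and write $Z_rp=(w,\beta)$ with $w=(v,\zeta)$. Define the kernels
\[
K_rp:=\big(U_r(a,w),v,\beta\big),\qquad G_rp:=\big(\dr(e_ra,U_r(a,w),v),\,0\big)\in\bH_r\times\bH_r,
\]
and consider the linear Volterra equation
\begin{equation}\label{F}
F_r+\int_r^TF_s\,G_r(s)\,ds=K_r,\qquad r\in[0,T].
\end{equation}
We solve it among bounded Borel families $F_r:\R^{2n}\to\bU_r\times\bH_r$. In the norm $\sup_re^{\kappa r}\|F_r\|$, the integral operator has norm at most $c\kappa^{-1/2}$, so there is a unique solution. The operator $\mathsf Fg:=\int_0^TF_sg(s)\,ds$ is causal and Hilbert--Schmidt. Since $F_r=K_r-\mathsf FG_r$, the family $F$ is a kernel.

We can now state the main theorem.

\begin{mythm}\label{main}
Under \emph{(H0)}, the following statements are equivalent.
\begin{itemize}
\item[\emph{(i)}] Conditions \emph{(H1)} and \emph{(H2)} hold.
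\item[\emph{(ii)}] Equation \eqref{Ric1} has a regular solution $P$, and for some $\lambda\ge0$ equation \eqref{Ric2} has a regular solution $\Pi$ with $I+\lambda\Pi_{22}(0)>0$.
\end{itemize}
Suppose that they hold. Then every sufficiently large $\lambda$ can be used in \emph{(ii)}. If $D^1$ is compact or \emph{(S2)} holds, every $\lambda\ge0$ can be used. For each such $\lambda$ the regular solutions are unique.

Moreover, the game has a unique open-loop solution at every $x_0$. Put $\phi:=(x,\xi)$ and
\[
\xi_0:=-\lambda\big(I+\lambda\Pi_{22}(0)\big)^{-1}\Pi_{21}(0)x_0 .
\]
The closed-loop system formed by \eqref{state} and
\begin{equation}\label{closed}
\xi(t)=\xi_0+\int_0^t\beta(r)\,dW(r),\qquad
\begin{pmatrix}u^1(t)\\u^2(t)\\\beta(t)\end{pmatrix}=F_0(t)\phi(0)+\int_0^tF_r(t)\,d\phi(r)\quad\text{for a.e. }t
\end{equation}
has exactly one solution with $(u^1,u^2,\beta)\in\cU\times\cH$. For this solution $(u^1,u^2)=(\bar u^1,\bar u^2)$, and the leader's cost is
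\begin{equation}\label{value}
J^2(x_0;\bar u^1,\bar u^2)=\big\langle x_0,\Pi_{11}(0)x_0+\Pi_{12}(0)\xi_0\big\rangle .
\end{equation}
\end{mythm}
\begin{proof}
\emph{Step 1: the equivalence.} By Theorem \ref{F-ex} we may assume (H1). Let $\cG$ be the operator of the form $\cJ_0(0;\cdot)$, and put $\cG_\lambda:=\cG+\lambda\eta_0^*\eta_0$. Suppose that (H2)$_\lambda$ holds, and set $Y:=\eta_0\cG_\lambda^{-1/2}$. By \eqref{Pi-value}, $\Pi_{22}(0)=-YY^*$, while
\[
\cG=\cG_\lambda^{1/2}(I-\lambda Y^*Y)\,\cG_\lambda^{1/2}.
\]
So both $\cG\gg0$ and $I+\lambda\Pi_{22}(0)>0$ are equivalent to $\lambda\|Y\|^2<1$. Together with Lemma \ref{penalty} and Theorem \ref{L-ex}, this proves the equivalence and the assertions about $\lambda$ and uniqueness.

\emph{Step 2: the open-loop solution.} It exists and is unique by uniform convexity. Let $p=(x_0,\xi_0)$, and let $u^2$ minimize $\cJ^\lambda_0(p;\cdot)$. By Theorem \ref{L-ver} and the definition of $\xi_0$,
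\[
\lambda\eta_0u^2+\xi_0=\lambda\Pi_{21}(0)x_0+\big(I+\lambda\Pi_{22}(0)\big)\xi_0=0 .
\]
The gradients of $\cJ_0^\lambda(p;\cdot)$ and $\cJ_0(x_0;\cdot)$ at $u^2$ differ by $2\eta_0^*(\lambda\eta_0u^2+\xi_0)=0$. Hence $u^2=\bar u^2$. Furthermore, $\cJ_0(x_0;\bar u^2)=\Pi(0)[p]-\langle\xi_0,\eta_0\bar u^2\rangle$, which is \eqref{value}.

\emph{Step 3: the feedback.} Take any $\mathbf u=(u^1,u^2,\beta)\in\cU\times\cH$. Let $x,M,\sigma,\xi$ be the processes it generates, and put $\psi:=(M,\xi)$. Write $K*\psi:=K_0\psi(0)+\int_0^TK_r\,d\psi(r)$, and similarly for other kernels and for $\phi$. The feedback law in \eqref{closed} reads $\mathbf u=F*\phi$.

If $\mathbf u=K*\psi$, then $\theta=(\sigma,\beta)$ solves \eqref{theta} with $t=0$, because $\sigma=\df(M,u)$. This determines $\theta$, and hence $\mathbf u$. Conversely, by Step 2, the proof of Theorem \ref{L-ver} and \eqref{response}, the triple $(\bar u^1,\bar u^2,\beta)$ with $\beta$ from \eqref{theta} satisfies $\mathbf u=K*\psi$. So this equation has exactly one solution, and it is the required one.

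For general $\mathbf u$, put $\Delta:=\mathbf u-K*\psi$ and $\mathsf B(u,\beta):=(\dr(0,u),0)$. By linearity of $\dr$,
\[
d\phi=d\psi+(\dr(M,u),0)\,dt=d\psi+(G*\psi+\mathsf B\Delta)\,dt .
\]
Hence, by \eqref{F},
\[
F*\phi=F*\psi+\mathsf F(G*\psi)+\mathsf F\mathsf B\Delta=K*\psi+\mathsf F\mathsf B\Delta .
\]
So $\mathbf u=F*\phi$ if and only if $\Delta=\mathsf F\mathsf B\Delta$. The operator $\mathsf F\mathsf B$ is causal and Hilbert--Schmidt. By Lemma \ref{reduction}(ii), the last equation holds if and only if $\Delta=0$.
\end{proof}

Under the sign conditions the Riccati equations can be solved constructively. Each step requires only deterministic linear equations.

\begin{mythm}\label{iteration}
Assume \emph{(S1)} and \emph{(S2)}, and take $\lambda=0$. Put $P^{(0)}=0$, $P^{(k+1)}=\cT^1(P^{(k)})$, $\Pi^{(0)}=0$ and $\Pi^{(k+1)}=\cT^2(\Pi^{(k)})$, where $\cT^2$ is built from $P$. All iterates are well defined, and for each $\varepsilon>0$ there is $c_\varepsilon$ such that
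\[
\sup_t|P^{(k)}(t)-P(t)|+\sup_t|\Pi^{(k)}(t)-\Pi(t)|\le c_\varepsilon\,\varepsilon^k,\qquad k\ge0 .
\]
\end{mythm}
\begin{proof}
Let $\mathsf T_k$ be the projection onto the chaoses of order less than $k$, so that $\mathsf T_0=0$. It commutes with $\varpi_t$, and $\partial_r\mathsf T_{k+1}=\mathsf T_k\partial_r$. For $u^2\in\mathsf T_k\cU^2_t$, let $u=(\alpha_t(a,u^2),u^2)$, let $M$ start from $(t,a)$ with this control, and put
\[
\cJ_t^{(k)}(p;u^2):=\E\,q^2(\mathsf T_kM,\mathsf T_ku)+2\langle b,\eta_tu^2\rangle .
\]
These forms are bounded uniformly in $k$ and $t$, and (S2) gives $\cJ_t^{(k)}(0;u^2)\ge\delta\|u^2\|^2$. Let $\tilde\Pi^{(k)}(t)[p]$ be the minimum over $u^2\in\mathsf T_k\cU^2_t$. Then $\tilde\Pi^{(0)}=0$.

By \eqref{iso}, Lemma \ref{restart} and \eqref{consistent}, for $u^2\in\mathsf T_{k+1}\cU^2_t$,
\[
\cJ_t^{(k+1)}\big((a,0);u^2\big)=\chi_t(a,\E w)+\int_t^T\cJ_r^{(k)}\big((\Sigma_t(a,\E w)(r),0);\partial_ru^2\big)\,dr .
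\]
In the proof of Theorem \ref{L-ex}, put $\cJ_r^{(k)}$ under the integral defining $\mathcal L$, and require $y_r\in\mathsf T_k\cU^2_r$. Then $\ker R$ corresponds to $\mathsf T_{k+1}\cU^2_t$, and $\mathcal L=\cJ_t^{(k+1)}$ on it. That proof now shows that $\tilde\Pi^{(k)}$ satisfies (R1), with a bound independent of $k$, and that $\cT^2(\tilde\Pi^{(k)})=\tilde\Pi^{(k+1)}$. So $\Pi^{(k)}=\tilde\Pi^{(k)}$, and the kernels \eqref{Z} of the iterates are uniformly bounded.

By \eqref{difference},
\[
|\Pi(t)-\Pi^{(k+1)}(t)|^2\le c\int_t^T|\Theta_t(s)|^2\,|\Pi(s)-\Pi^{(k)}(s)|^2ds .
\]
Thus $d_k:=\sup_te^{\kappa t}|\Pi(t)-\Pi^{(k)}(t)|^2$ satisfies $d_{k+1}\le c\,\omega_\Theta(\kappa)\,d_k$. By Lemma \ref{tame}(ii), the factor is at most $\varepsilon^2$ for large $\kappa$.

For the follower, (S1) gives $P\ge0$, and $Q_{11}\ge\delta I$ for every nonnegative weight. The map $\cT^1$ is monotone on nonnegative weights, so $0\le P^{(k)}\le P$. Identity \eqref{difference} holds for $\cT^1$ with the same proof, with $\Sigma_t(\cdot,0)$ in place of $\Theta_t$. The estimate above then applies.
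\end{proof}

Condition (H2) can be dropped by the regularization argument of \cite{SLY16}.

\begin{mycor}\label{degenerate}
Assume \emph{(H1)}. For $\varepsilon>0$, consider the game with $\ell^2$ replaced by $\ell^2+\varepsilon\|u^2\|^2$. The original game has an open-loop solution at $x_0$ if and only if each of these games satisfies Theorem \ref{main}\emph{(ii)} and the controls $\bar u^2_\varepsilon$ given by \eqref{closed} are bounded in $\cU^2$. In that case $\bar u^2_\varepsilon$ converges in $\cU^2$, as $\varepsilon\downarrow0$, to the leader's optimal control of least norm.
\end{mycor}
\begin{proof}
Write $\cJ_0(x_0;u^2)=\cG[u^2]+2\langle g,u^2\rangle+\text{const}$. A minimizer exists if and only if $\cG\ge0$ and $g$ lies in the range of $\cG$. The first condition says that $\cG+\varepsilon I\gg0$ for all $\varepsilon>0$, and then $\bar u_\varepsilon^2=-(\cG+\varepsilon I)^{-1}g$. By the spectral theorem, this family is bounded exactly when $g$ lies in the range of $\cG$. It then converges to the solution of $\cG u=-g$ of least norm.
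\end{proof}

In \cite{LS25} the controls enter the dynamics and the costs only through their histories. If these terms are read as integrals over the past, the effective control weights vanish at $T$, and (H1) fails. A change of scale brings this case within Theorem \ref{main}.

\begin{mycor}\label{memory-only}
Let $(B^iu)(t)=\int_0^tb^i(t,s)u(s)ds$ and $(D^iu)(t)=\int_0^td^i(t,s)u(s)ds$ with bounded $b^i,d^i$. Let
\[
\ell^i(x,u^1,u^2)=\ell_0^i(x)+\int_0^T\!\!\int_0^tr^i(t)[u^i(s)]\,ds\,dt,
\]
with $r^i$ bounded and $r^i\ge\delta I$, $\delta>0$. In the variables $\tilde u^i(s):=\sqrt{T-s}\,u^i(s)$ the game satisfies \emph{(H0)}, with compact $D^1$. If this rescaled game satisfies \emph{(H1)} and \emph{(H2)}, which is the case when $\ell^1_0,\ell^2_0\ge0$, then its solution gives the unique open-loop solution of the original game in $\cU^1\times\cU^2$.
\end{mycor}
\begin{proof}
The rescaled integral kernels are bounded by $c(T-s)^{-1/2}\mathbf 1_{s<t}$, so they are square integrable. Put $\varrho^i(s):=\int_s^Tr^i(t)dt$. The weight of $\tilde u^i(s)$ is $\varrho^i(s)/(T-s)$, which is bounded and at least $\delta I$. This proves (H0) and compactness, and also (S1) and (S2) when $\ell_0^i\ge0$.

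The rescaled game has larger control spaces. So it suffices to show that its minimizers, written in the original variables, lie in $\cU^i$. Fix $u^2$ if $i=1$, and insert the follower's response if $i=2$. In both cases $\E\ell^i_0(x)$ is a continuous quadratic function of $(B^iu^i,D^iu^i)\in\cH\times\cH$. The first-order condition therefore reads
\[
\varrho^i(s)u^i(s)=\E\Big[\int_s^T\big(b^i(t,s)^\top y(t)+d^i(t,s)^\top y'(t)\big)dt\ \Big|\ \mathcal F_s\Big]
\]
for some $y,y'\in\cH$. Since $\varrho^i(s)\ge\delta(T-s)I$, the inequalities of Jensen and Hardy give $u^i\in\cU^i$.
\end{proof}

Two examples explain the form of Theorem \ref{main}.

\begin{Example}[The parameter $\lambda$ is needed]\label{ex-lambda}
Let $T=2$, $n=k_2=1$, $u^1=(f,g)$, and
\[
dx=(\mathbf 1_{[0,1]}f+\mathbf 1_{[1,2]}u^2)\,dt+g\,dW,\qquad\ell^1=\|u^1\|^2+x(2)^2,\qquad\ell^2=\|u^2\|^2-2x(2)^2 .
\]
Condition (S1) holds. Take $x_0=0$, and put $X=\int_1^2u^2(s)ds$ and $Y=x(2)$. The follower's first-order conditions are $f(s)=-\mathbf 1_{[0,1]}(s)\E[Y|\mathcal F_s]$ and $g(s)=-\widehat Y_s$. They give
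\[
2\,\E Y=\E X,\qquad\big(2+(1-r)^+\big)\widehat Y_r=\widehat X_r .
\]
Hence $\E Y^2\le\frac14\E X^2\le\frac14\|u^2\|^2$, and (H2) holds with $\delta=\frac12$.

In the game starting from $(1,0)$, the response to $u^2=\mathbf 1_{[1,2]}$ is zero, and $\cJ_1(0;u^2)=-1$. By Theorem \ref{L-ex}, equation \eqref{Ric2} has no regular solution with $\lambda=0$.
\end{Example}

\begin{Example}[A bounded feedback on the path need not exist]\label{ex-path}
Let $n=2$, $k_1=k_2=1$, $dx_1=0$, $dx_2=x_1dW$ and $x_0=(1,0)$, so that $x=(1,W)$. The finite Hilbert transform $(\mathsf Hg)(s)=\mathrm{p.v.}\int_0^Tg(r)(s-r)^{-1}dr$ is bounded on $L^2$. Take $\ell^1=\|u^1\|^2$ and $\ell^2=\|u^2-\mathsf Hx_2\|^2$. Then (H0)--(H2) hold, and $\bar u^2$ is the adapted projection of $\mathsf HW$:
\[
\bar u^2(s)=\int_0^s\log\frac{s-r}{T-s}\,dW(r).
\]
Suppose that $\bar u^2=\mathsf Lx$ for a deterministic bounded linear $\mathsf L:\mathscr C\to\bU^2$. Put $g_N(r)=\sin Nr$, multiply by $\int_0^Tg_N'\,dW$, and take expectations. We get
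\[
\mathsf L(0,g_N)(s)=\int_0^s\log\frac{s-r}{T-s}\,g_N'(r)\,dr=-\log\big(N(T-s)\big)\sin Ns+\int_0^{Ns}\log y\,\cos(Ns-y)\,dy .
\]
Integration by parts over $y\ge1$ shows that the last integral is bounded uniformly in $N$ and $s$. So $\|\mathsf L(0,g_N)\|\to\infty$, although $|g_N|\le1$. This is a contradiction.
\end{Example}

\section{An application to a dynamic advertising problem}

We consider a marketing channel in the spirit of \cite{JSZ00} and \cite[Section 5]{LS25}. The retailer is the follower and the manufacturer is the leader. The scalar state $x$ is the deviation of the brand image from a target. Past efforts act through arbitrary finite signed lag measures $\nu_1,\nu_2$, and the manufacturer's campaign has a random effect after a lag $\tau>0$:
\[
dx(t)=\sum_{i=1}^2\int_{[0,t]}u^i(t-s)\,\nu_i(ds)\,dt+d_0\,u^2(t-\tau)\mathbf 1_{t>\tau}\,dW(t),\qquad\ell^i=\|u^i\|^2+g_ix(T)^2 .
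\]
Here $d_0\in\R$ and $g_1,g_2>0$. Conditions (S1) and (S2) hold, so we take $\lambda=0$. Put
\[
\varphi_i(s):=\nu_i([0,T-s]),\qquad\gamma(t):=\Big(1+g_1\int_t^T\varphi_1(s)^2ds\Big)^{-1}.
\]
Then $x(T)=M(T)+\langle\varphi_1,u^1\rangle+\langle\varphi_2,u^2\rangle$, $\bar C=0$ and $\bar D^1=0$. From \eqref{Ric1} and \eqref{ULS},
\[
P=g_1\gamma,\qquad U_t(a,w)=-P(t)\big(a+\langle\varphi_2,v\rangle\big)\pi_t\varphi_1,\qquad\Lambda_tw=P(t)\langle\varphi_2,v\rangle .
\]

The variable $\zeta$ enters $L^\Pi_t$ only through $-2\langle\beta,\zeta\rangle$. So $\beta=0$ at every stationary point, and $\xi\equiv0$. Let $\Gamma:=\Pi_{11}\ge0$, extended by zero on $(T,\infty)$. For $b=0$, equation \eqref{Ric2} becomes
\[
\Gamma(t)a^2=\min_{v\in\bU^2_t}\Big\{g_2\gamma(t)^2\big(a+\langle\varphi_2,v\rangle\big)^2+\int_t^T\big(1+d_0^2\,\Gamma(s+\tau)\big)v(s)^2ds\Big\},
\]
that is,
\begin{equation}
\frac1{\Gamma(t)}=\frac1{g_2\gamma(t)^2}+\int_t^T\frac{\varphi_2(s)^2}{1+d_0^2\,\Gamma(s+\tau)}\,ds,\qquad t\in[0,T].
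\end{equation}
This is solved by $\lceil T/\tau\rceil$ successive integrations, starting from $T$. The identity $\mathbf u=K*\psi$ in the proof of Theorem \ref{main} gives
\begin{align*}
\bar u^1(t)&=-\frac{g_1\varphi_1(t)}{g_2}\Big(\frac{\Gamma(0)}{\gamma(0)}\,x_0+\int_0^t\frac{\Gamma(r)}{\gamma(r)}\,dM(r)\Big),\\
\bar u^2(t)&=-\frac{\varphi_2(t)}{1+d_0^2\,\Gamma(t+\tau)}\Big(\Gamma(0)x_0+\int_0^t\Gamma(r)\,dM(r)\Big).
\end{align*}
Here $dM$ is the observed change of the image minus its drift, which is known from past efforts. The manufacturer's cost is $\Gamma(0)x_0^2$. The delayed risk acts as a surcharge $d_0^2\,\Gamma(t+\tau)$ on the manufacturer's effort at time $t$.

\section{Concluding remarks}

For deterministic bounded causal memory, we have shown that the equations \eqref{Ric1} and \eqref{Ric2} characterize uniform convexity of the leader-follower game, and that in this case they yield a well-posed feedback for its open-loop solution. No algebraic relation between the coefficients is used. The memory enters only through deterministic operators, and the effect of the noise is summarized by the matrix functions $P$ and $\Pi$.

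Some restrictions remain. Lemma \ref{restart} uses that the coefficients are deterministic, so the argument does not cover random coefficients. The follower's problem must be uniformly convex, possibly after a rescaling as in Corollary \ref{memory-only}. Finally, as in \cite{Y02,LS25}, the leader commits at time zero, and we make no claim of time consistency for the feedback.

\end{document}
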